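# The Price of a Fixed Basis in Row-Sparse plus Low-Rank Compression Is Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** The D-SLR decomposition compresses an $n\times m$ matrix by storing some rows exactly and fitting the others at low rank. It traces its whole error-versus-parameters path from one ordered basis. We determine what this shortcut costs when the basis is chosen as well as possible. On some matrices, every basis needs nearly twice the optimal number of parameters at some error level, even if every shape is refit and the error may be missed by any constant factor. Conversely, every matrix has a basis that comes within a constant factor of the optimal error at every budget, using $2+\varepsilon$ times the parameters. At large budgets, the SVD of a small uniform sample of rows gives such a basis, whereas the trimmed basis of D-SLR can lose a factor $\Omega(m)$. With $q$ bases the best factor is $1+(1+o(1))\ln q/q$.

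## 1 Introduction

One SVD solves low-rank approximation at every rank, because the optimal subspaces are nested. Once rows may also be stored verbatim, nesting is lost. A tighter error target changes which rows are worth storing, and that moves the best subspace for the rest.

Szolnoky's D-SLR algorithm [1] keeps the convenience of the SVD by fixing a basis anyway. At rank $r$ it uses the first $r$ basis vectors and stores the rows farthest from their span. One such *sweep* covers every rank and row count, so the user can choose a solution afterwards. The result is never worse than the truncated SVD, but no worst-case comparison with the optimum is given, and better surrogates are left for future work. We ask how far a better basis, or several, could take the method. We give three answers.

1. **No basis beats a factor of two.** We construct matrices on which every basis needs almost twice the optimal parameter count somewhere on the path (Theorem 1). The bound allows unlimited computation and exact refits.

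2. **A factor of two is always enough.** Every matrix has a basis that attains the factor $2+\varepsilon$ at all budgets, with the error inflated by a constant that depends only on $\varepsilon$ (Theorem 6). At large budgets, one small SVD finds such a basis (Theorem 7).

3. **More bases close the gap at a known rate.** A factor of $1+\varepsilon$ needs $(1+o(1))\,\varepsilon^{-1}\ln(1/\varepsilon)$ bases, and that many suffice at any matrix size (Corollary 9).

The basis used in [1] has an unbounded factor (Proposition 2). So its search can be improved from unbounded to two, and no further by changing the basis.

## 2 Related work

**PCA with outliers.** At a prescribed rank and row count, the error is hard to approximate within any constant [4]. Algorithms therefore allow extra ranks and rows [2, 3]. For example, Bhaskara and Kumar [2] come within $1+\varepsilon$ of the best error at rank $r$ with $k$ outliers, using $(1+\delta)k$ rows and rank $O(r\varepsilon^{-6}(\log(n/k)+1/\delta))$. They treat one shape per run. Our error factor is larger, but our size factor is constant and one basis serves every budget.

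**Nested solutions.** Lerman and Maunu [6] raise nestedness as an open issue in robust subspace recovery. Szwagier and Pennec [7] enforce it by optimising over chains of subspaces. The closest quantitative analogue is the incremental median problem, where nesting costs a factor of exactly four in size [8]. Proposition 8 adapts that doubling argument, with the round-robin schedule of [9]. Reaching two needs a different construction.

**Sampling and reweighting.** Hardt and Moitra [5] use small samples and rescaling for noiseless subspace recovery. Our fixed point is a regularised M-estimator of scatter [10]. The leave-one-out scores behind Theorem 7, and the calculation of their mean, come from Cohen et al. [11]. Our second-moment calculation is a discrete analogue of the one for Poisson hulls [12].

## 3 Problem formulation

**Notation.** The rows of $W\in\mathbb R^{n\times m}$ are $x_1,\dots,x_n$, written as column vectors, and $W_B$ consists of the rows in $B$. Put
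$$N=n+m,\qquad p=m/N,\qquad T(X;r)=\sum_{i>r}\sigma_i(X)^2 .$$

**Descriptions and cost.** Following [1], a *description* $(r,K)$ stores the rows $K$ and fits the remaining rows $B$ at rank $r\le m$. Its error is $E(r,K)=T(W_B;r)$. Its *shape* is $(r,k)$ with $k=|K|$, and its cost is
$$C(r,k)=km+r(N-k)\quad(k<n),\qquad C(r,n)=nm .$$
For $k<n$ the cost is at least $rN$ and at least $km$. The *frontier* $F(c)$ is the least error at cost at most $c$. The *score* is $Q=E+\lambda C$, for $\lambda>0$.

**Sweeps.** For an ordered orthonormal basis $V$, let $V_r$ be the span of its first $r$ vectors. At shape $(r,k)$ the sweep stores the $k$ rows farthest from $V_r$. Its *surrogate error* is the total squared distance from the other rows to $V_r$. For a family $\mathcal V$ of bases, $\hat F_{\mathcal V}(c)$ is the least surrogate error at cost at most $c$.

**Candidates.** Our lower bounds grant the search more. A *candidate* of $\mathcal V$ is any $(r,K)$ in which $K$ consists of the $|K|$ rows farthest from $V_{r'}$, for some $V\in\mathcal V$ and $r'\le r$. Ties may be broken in any way, and a candidate is charged only its exact error. This covers the truncated SVD, storing the heaviest rows, and all the refits in [1].

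**Problem.** The *price of $q$ bases*, $P_q$, is the infimum of the $\rho$ with the following property. For some constant $\Gamma$, every matrix has a family $\mathcal V$ of $q$ bases with
$$\hat F_{\mathcal V}(\rho c)\le\Gamma F(c)\qquad\text{for all }c\ge0 .$$

What is $P_1$, can it be attained cheaply, and how fast does $P_q$ approach one? Section 4 gives the lower bound. Sections 5 and 6 match it for one basis, and Section 7 treats several. All proofs are in the appendix.

## 4 No basis beats a factor of two

Start with many short *anchor* rows on a line, too many to store. Add groups $1,2,\dots$ of longer rows, each tilted slightly off that line in its own direction. Size each group so that storing it costs one rank. Finally, give each group its own noise, on a much finer scale than the group before.

At the noise scale of group $j$, one line with the $j$th tilt fits that group, all later groups and the anchors. The earlier groups are now too noisy and must be stored. In units of one rank, this costs $1+(j-1)=j$.

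A fixed basis cannot discard an old tilt. If it follows the first $j$ tilts, it pays for $j$ ranks and $j-1$ groups, or $2j-1$ in total. Suppose instead that it first gives up at group $j$. Then it stores $j$ groups and carries $j-1$ old tilts. It also needs one more direction, because no old tilt fits the anchors at the new scale. That costs $2j$. Either way the ratio approaches two, and unequal group sizes extend the argument to several bases.

**Theorem 1 (Lower bound).** *Let $\rho_q\in(1,2]$ solve $\rho^q=\rho^{q-1}+1$. Fix integers $q,d\ge1$, and fix $\eta\in(0,1)$ and $\Gamma\ge1$. There is a matrix on which every family of $q$ bases has both of the following defects.*

1. *For some budget $c\ge dN$, every candidate of cost at most $(\rho_q-\eta)c$ has error greater than $\Gamma F(c)$.*
2. *For some $\lambda>0$, every candidate has score greater than $(\rho_q-\eta)\min Q$.*

Here $\rho_1=2$, and $\rho_2$ is the golden ratio. Since $d$ is arbitrary, the loss persists at large ranks. The second item also limits the certificate of [1]. With one basis, even an exact floor can leave a gap of almost half the returned score.

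The basis of [1] can do much worse. By default it discards the half of the rows farthest from the best rank-15 subspace, and takes the right singular vectors of the rest. We call this the *trimmed basis*.

**Proposition 2 (Trimming has no constant price).** *For every integer $h\ge6$ and every $\Gamma\ge1$, there are a matrix with $m=2h+16$ and a budget $c=O(h^2)$ such that every candidate of the trimmed basis with error at most $\Gamma F(c)$ costs at least $2h^3$.*

## 5 A basis that meets the bound on any matrix

A stored row costs about $p$ ranks, so it is convenient to work with
$$G(R)=\min\{E(r,K): r+p|K|\le R\}.$$
We will spend about $R$ on ranks and about $R$ again on rows. This at most doubles the true cost, even after the saving from disjointness is counted.

**Lemma 3 (Paying twice).** *Let $\alpha\ge1$ and $\zeta\ge0$. Suppose that for every $R\in[R_0,m]$ the sweep of $V$ has a shape with $\hat r\le\alpha R$, $p\hat k\le\alpha R$ and surrogate error at most $\Gamma(G(R)+\zeta)$. Then $\hat F_V(2\alpha c)\le\Gamma(F(c)+\zeta)$ for all $c\ge R_0N$.*

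Next we reweight the rows so that none can claim more than $p$ of a dimension. For $A\succeq0$, let $D(A)=\operatorname{tr}A(I+A)^{-1}$ be its effective dimension.

**Lemma 4 (Monotone reweighting).** *There are matrices $A_\theta\succeq0$, for $\theta>0$, satisfying*
$$A_\theta=p\sum_i\frac{x_ix_i^\top}{\theta+x_i^\top(I+A_\theta)^{-1}x_i},\tag{1}$$
*such that $A_\theta\preceq A_{\theta'}$ whenever $\theta'\le\theta$. For every description,*
$$D(A_\theta)\le r+p|K|+pE(r,K)/\theta .$$

The leading eigenspace of $A_\theta$ is a good subspace at one scale, but these eigenspaces need not be nested. Monotonicity lets us repair this, working from the finest scale to the coarsest.

**Lemma 5 (Nesting).** *Let $0<\varepsilon\le\frac12$, and let $0\preceq A_0\preceq\dots\preceq A_J$ satisfy $D(A_j)\le D_j=D_0(1+\varepsilon)^j$. Let $L=O(\varepsilon^{-1}\log\frac1\varepsilon)$ be the least integer with $\sum_{i\ge L}(1+\varepsilon)^{-i}\le\varepsilon$. There are subspaces $U_0\subseteq\dots\subseteq U_J$ with*
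$$\dim U_j\le(1+\varepsilon)^2D_j,\qquad \operatorname{tr}\bigl(A_j|_{U_j^\perp}\bigr)\le(L+1)(1+1/\varepsilon)D_j,$$
*where $A|_U$ denotes the compression of $A$ to $U$.*

The loss does not grow with the number of scales. This is why the next bound is independent of the size and conditioning of $W$.

**Theorem 6 (Matching upper bound).** *For every $W$ and $0<\varepsilon\le\frac12$ there is a basis $V$ with*
$$\hat F_V\bigl((2+\varepsilon)c\bigr)\le O\bigl(\varepsilon^{-4}\log\tfrac1\varepsilon\bigr)\,F(c)\qquad\text{for all }c\ge0 .$$
*The implied constant is absolute.*

## 6 One small SVD suffices at large budgets

Theorem 6 is an existence result. Random sampling limits the influence of each row in a similar way, without a fixed point.

**Step 1. Sample.** Keep each row independently with probability $p$. On average this keeps fewer than $\min\{n,m\}$ rows.

**Step 2. Basis.** Take the right singular vectors of the sample in order of decreasing singular value, and complete them to a basis $V$.

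**Step 3. Sweep.** Sweep all of $W$ with $V$, and pick a solution as in [1].

**Theorem 7 (Sampled basis).** *Let $\varepsilon,\delta\in(0,1)$. For every $W$, with probability at least $1-\delta$,*
$$\hat F_V\bigl((2+18\varepsilon)c\bigr)\le\frac8\varepsilon F(c)\qquad\text{simultaneously for all }c\ge\frac{8N}{\varepsilon^3\delta}.$$

The procedure uses neither $\varepsilon$ nor $\delta$. Taking $d$ large in Theorem 1 shows that the factor two is optimal in this range too.

## 7 Several bases close the gap

Old directions matter less when they were bought at a much smaller budget. So we deal geometrically growing budgets to the bases in turn.

**Proposition 8 (Round robin).** *Every matrix has $q$ bases with $\hat F_{\mathcal V}(\beta_qc)\le F(c)$ for all $c$, where $\beta_q=(q+1)^{1+1/q}/q$.*

The number $x=\rho_q-1$ solves $(q-1)\ln(1+x)=\ln(1/x)$. Hence $\rho_q-1$ and $\beta_q-1$ are both asymptotic to $\ln q/q$.

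**Corollary 9 (The price of $q$ bases).** *We have $\rho_q\le P_q\le\min\{2,\beta_q\}$. In particular,*
$$P_1=2,\qquad P_q=1+(1+o(1))\frac{\ln q}{q}.$$

| Bases $q$ | 1 | 2 | 4 | 8 |
|---|---|---|---|---|
| Lower bound | **2** | 1.618 | 1.380 | 1.232 |
| Upper bound | **2** | 2 | 1.870 | 1.481 |

## 8 Conclusion

Tracing the whole path from one basis costs a factor of exactly two in parameters, when the error is matched up to a constant. The hard matrices span many scales, so typical data may lose far less. The lower bound concerns the whole path, and does not apply to a basis tuned for one target known in advance.

Two questions remain open. We do not know whether $P_q=\rho_q$ for $q\ge2$. And if the optimal error must be matched exactly, our results place the price of one basis only between two and four.

# Supplementary Materials

## A Proof of Theorem 1

**Levels.** Write $\rho=\rho_q$. For $j=wq+i+1$ with $w\ge0$ and $0\le i<q$, say that *level* $j$ lies in *round* $w$, and set
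$$\kappa_j=w\rho^{q-1}+\rho^i .$$
The equation for $\rho$ gives $\kappa_{j+1}=w\rho^{q-1}+\rho^{i+1}$, also when $i=q-1$. So $\kappa_j$ increases without bound from $\kappa_1=1$, and
$$\rho\kappa_j=\kappa_{j+1}+w,\qquad(\rho-1)\kappa_j\le w+1.\tag{2}$$
Fix a multiple $J$ of $q$ with $\kappa_J\ge3/\eta$, and put $z=\lceil3\kappa_Jd\rceil$.

We will choose an integer $t$ large, and then $M$ large. Implied constants never depend on $M$ or on the bases. In estimates of counts and costs they do not depend on $t$ either.

**The matrix.** Let $m=t^2$ and $n=t^3-t^2$, so $N=t^3$. For $1\le j\le J$ put
$$u_j=\lceil td(\kappa_{j+1}-\kappa_j)\rceil,\qquad s_j=M^{-2Jj},\qquad\delta_j=M^{-2(J-j)}s_j .$$
Reserve blocks $0,\dots,J$ of $d$ coordinates each, and write $v^{(j)}$ for $v\in\mathbb R^d$ placed in block $j$. Let $v_a=(1,a,\dots,a^{d-1})$, so any $d$ of the $v_a$ are independent. Below, $e$ is a *private* coordinate vector, outside the blocks and different for each row. The rows are:

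- **Group $j$:** $M^{2(J-j+1)}\bigl(v_a^{(0)}+\delta_jv_a^{(j)}\bigr)+s_je$, for $1\le a\le u_j$.
- **Sentinels of level $j$:** $z$ rows of the form $Ms_je$.
- **Anchors:** $v_1^{(0)},v_2^{(0)},\dots$, filling the remaining $n-O(t)$ rows.

This uses $O(t)\le m$ coordinates. For $r=O(1)$ and $k=O(t)$,
$$\frac{C(r,k)}{dN}=\frac rd+\frac k{dt}+O(1/t).\tag{3}$$

**A good description at each level.** Store the groups before $j$ and the sentinels of levels up to $j$. Fit the rest with the subspace $\{v^{(0)}+\delta_jv^{(j)}:v\in\mathbb R^d\}$.

Group $j$, the anchors and the later sentinels are within $O(s_j)$ of this subspace. So is each group $l>j$, because
$$M^{2(J-l+1)}\delta_j\le s_j,\qquad M^{2(J-l+1)}\delta_l=M^2s_l\le s_j .$$
The cost $c_j\ge dN$ of this description therefore satisfies
$$c_j=dN\bigl(\kappa_j+O(1/t)\bigr),\qquad F(c_j)=O(s_j^2).$$

**Claim.** *For any $q$ bases there is a level $j$ at which every candidate of cost at most $(\rho-\eta/2)c_j$ has error at least $M^2s_j^2$.*

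The claim gives item 1 for large $M$. For item 2 take $\lambda=Ms_j^2$. Then $\min Q\le\lambda c_j(1+O(1/M))$, while every candidate scores at least $\lambda\min\{M,(\rho-\eta/2)c_j\}$.

Suppose the claim fails. Each level $j$ then has a candidate $(r_j,K_j)$ of cost at most $(\rho-\eta/2)c_j$ and error below $M^2s_j^2$. Let $U_j$ be the basis prefix that selected $K_j$, so $\dim U_j\le r_j$. For large $t$ the cost is below $zN<nm$. Hence $r_j<z$ and $|K_j|=O(t)$.

**Refitting does not help.** The earlier groups and the sentinels of level $j$ have private entries of size at least $Ms_j$. If $r_j+1$ of these rows were unstored, their private coordinates would form a diagonal submatrix, forcing error at least $M^2s_j^2$. So fewer than $z$ of them are unstored.

In particular, some sentinel of level $j$ is stored. Its norm is $Ms_j$, and the farthest rows are stored first. Therefore
$$\text{every row outside }K_j\text{ is within }Ms_j\text{ of }U_j.\tag{4}$$

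**The budget limits the rank.** Call level $j$ *fitted* if at least $d$ rows of group $j$ are unstored. We always have $|K_j|\ge td(\kappa_j-1)-O(1)$. If $j$ is not fitted, then $|K_j|\ge td(\kappa_{j+1}-1)-O(1)$. For large $t$, (2) and (3) give, for $j$ in round $w$,
$$r_j/d<1+(\rho-1-\eta/3)\kappa_j\le w+2-\eta\kappa_j/3,\tag{5}$$
$$r_j/d<1+\rho\kappa_j-\kappa_{j+1}=w+1\qquad\text{if $j$ is not fitted.}\tag{6}$$

**Old tilts stay in the basis.** Suppose levels $i_1<\dots<i_h<j$ use the same basis, where $h\ge0$, and $i_1,\dots,i_h$ are fitted. We show that
$$\max\{r_{i_1},\dots,r_{i_h},r_j\}\ge(h+1)d.\tag{7}$$
Their prefixes are nested. Let $U$ be the largest. At least $d$ anchors are unstored at level $j$, so (4) gives
$$\operatorname{dist}(v^{(0)},U)=O(Ms_j)\qquad\text{for every unit }v .$$
Now let $i$ be one of the fitted levels. Apply (4) to $d$ unstored rows of group $i$, remove their private entries, and divide by $M^2s_i$. Taking linear combinations gives
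$$\operatorname{dist}\bigl(\delta_i^{-1}v^{(0)}+v^{(i)},U\bigr)=O(1/M)\qquad\text{for every unit }v .$$
Since $j>i$, we have $Ms_j/\delta_i\le M^{1-2J+2(J-1)}=1/M$. Subtracting shows that $\operatorname{dist}(v^{(i)},U)=O(1/M)$.

Thus the $(h+1)d$ coordinate vectors of blocks $0,i_1,\dots,i_h$ all lie within $O(1/M)$ of $U$. For large $M$ their projections onto $U$ are independent, which proves (7).

**Induction on rounds.** We show that the $q$ levels of round $w$ use distinct bases, are all fitted, and have rank at least $(w+1)d$.

Assume this for earlier rounds, and let $j$ lie in round $w$. Its basis has been used at $w$ fitted levels in earlier rounds. By (5), those levels have rank below $(w+1)d$. So (7) forces $r_j\ge(w+1)d$, and (6) shows that $j$ is fitted. If two levels of round $w$ shared a basis, (7) with $h=w+1$ would give a rank of at least $(w+2)d$, contrary to (5). This completes the induction.

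At $j=J$ we have $\eta\kappa_J/3\ge1$, so (5) gives $r_J<(w+1)d$. This contradiction proves the claim. ∎

## B Proof of Proposition 2

Let $n=4h^2$, and choose $\zeta>0$ with $\Gamma n\zeta^2<1$. Take the following rows:

- 15 *heavy* rows $3h\,e_1,\dots,3h\,e_{15}$;
- $h^2$ *bulk* rows equal to $2e_{16}$;
- $h$ *stray* rows $e_{17},\dots,e_{16+h}$;
- *tiny* rows $\zeta e_i$ for the rest, spread over the last $h$ coordinates with at most $3h$ on each.

Storing the heavy and stray rows and using rank one costs $c=O(h^2)$. The error is at most $n\zeta^2$, so $\Gamma F(c)<1$.

The best rank-15 subspace is spanned by the heavy rows. Trimming therefore keeps those rows and $2h^2-15$ tiny rows, and these tiny rows span at least $h/2$ coordinates. So every prefix of length at most $h/2$ is orthogonal to the bulk and stray rows.

A candidate with $r>h/2$ costs at least $\min\{rN,nm\}\ge2h^3$. A candidate with $r\le h/2$ and error below one must store a stray row. It then stores all the bulk rows, which are farther from its prefix, and costs at least $h^2m\ge2h^3$. ∎

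## C Proof of Lemma 3

If $2c\ge nm$, the sweep can store every row. Otherwise let $(r,K)$ attain $F(c)$, and put $a=r/m$, $b=|K|/N$ and $\gamma=c/(mN)$. Then $a+b-ab\le\gamma<\frac12$, which forces $a+b<1$.

Let $s=\max\{a+b,\gamma\}$ and $R=ms$. Then $R\in[R_0,m]$ and $G(R)\le F(c)$.

The function $\psi(x)=1-(1-\min\{x,1\})^2$ is concave with $\psi(0)=0$. We have $\psi(\gamma)\le2\gamma$ and
$$\psi(a+b)=2(a+b)-(a+b)^2\le2(a+b-ab)\le2\gamma .$$
The shape given at $R$ has $\hat r/m$ and $\hat k/N$ both at most $\min\{\alpha s,1\}$. Its cost is therefore at most
$$mN\psi(\alpha s)\le\alpha mN\psi(s)\le2\alpha c .\qquad∎$$

## D Proof of Lemma 4

The right side of (1) is order-preserving in $A_\theta$, decreasing in $\theta$, and at most $pW^\top W/\theta$. Its iterates from zero therefore increase to a fixed point. They also preserve the claimed order between different values of $\theta$.

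Write $A=A_\theta$, $y_i=x_i^\top(I+A)^{-1}x_i$ and $g_i=y_i/(\theta+y_i)$. Equation (1) gives
$$A=\frac p\theta\sum_i(1-g_i)x_ix_i^\top,\qquad D(A)=p\sum_ig_i.\tag{8}$$
Let $A_B$ be the part of the first sum over the unstored rows. Then $A_B\preceq A$ and $A_B\preceq pW_B^\top W_B/\theta$, so
$$p\sum_{i\in B}g_i=\operatorname{tr}A_B(I+A)^{-1}\le D(A_B)\le r+\frac p\theta T(W_B;r).$$
The stored rows add at most $p|K|$. ∎

## E Proof of Lemma 5

By interlacing, $D(A|_U)\le D(A)$. Two facts follow.

- **(a)** $A|_U$ has at most $(1+\varepsilon)D(A)$ eigenvalues above $1/\varepsilon$.
- **(b)** If it has none, its trace is at most $(1+1/\varepsilon)D(A)$.

Let $Y_j$ be the eigenspace of $A_j$ for eigenvalues above $1/\varepsilon$. Set $U_j=\mathbb R^m$ for $j>J$. For $j=J,\dots,0$, let $Y_j'$ be the corresponding eigenspace of $A_j|_{U_{j+1}}$, and put
$$U_j=Y_j'+\sum_{0\le i\le j-L}Y_i .$$
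Every summand lies in $U_{j+1}$, so the subspaces are nested. By (a),
$$\dim U_j\le(1+\varepsilon)\Bigl(D_j+\sum_{i\le j-L}D_i\Bigr)\le(1+\varepsilon)^2D_j .$$

Split $U_j^\perp$ orthogonally into $U_{j+L}^\perp$ and the $L$ slices $U_{l+1}\cap U_l^\perp$, for $j\le l<j+L$. The first piece is orthogonal to $Y_j$, so the quadratic form of $A_j$ is at most $1/\varepsilon$ on its unit vectors. A non-zero slice has $l\le J$, lies in $U_{l+1}$ and is orthogonal to $Y_l'$. The same bound therefore holds there for $A_l$, and hence for $A_j\preceq A_l$. Apply (b) to each of the $L+1$ pieces. ∎

## F Proof of Theorem 6

Fix $\zeta>0$. Let $R_j=p(1+\varepsilon)^j$ for $0\le j\le J$, with $R_J\ge m$, and put
$$\theta_j=\frac{p\,(G(R_j)+\zeta)}{\varepsilon R_j}.$$
These numbers decrease. By Lemma 4, the matrices $A_j=A_{\theta_j}$ increase and satisfy $D(A_j)\le D_j=(1+\varepsilon)R_j$. Choose a basis $V$ whose prefixes include the subspaces $U_j$ of Lemma 5.

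At scale $j$, use $U_j$ and store the rows with $g_i>1/(1+\varepsilon)$. By (8), their number $\hat k$ satisfies $p\hat k\le(1+\varepsilon)D_j$. The other rows have $1-g_i\ge\varepsilon/(1+\varepsilon)$. Their total squared distance to $U_j$ is therefore at most
$$(1+1/\varepsilon)\frac{\theta_j}{p}\operatorname{tr}\bigl(A_j|_{U_j^\perp}\bigr)\le\Gamma\,(G(R_j)+\zeta),\qquad\Gamma=(L+1)(1+1/\varepsilon)^3 .$$
The sweep chooses the best $\hat k$ rows, so it does at least as well.

Rounding $R\in[p,m]$ up to the next $R_j$ verifies Lemma 3 with $\alpha=(1+\varepsilon)^4$ and $R_0=p$. Thus
$$\hat F_V\bigl(2(1+\varepsilon)^4c\bigr)\le\Gamma(F(c)+\zeta)$$
for all $c\ge m$. For $c<m$ only $(0,\emptyset)$ is affordable, and the inequality is immediate.

At each budget, $\hat F_V$ is continuous in $V$. Let $\zeta\to0$ along a sequence on which the bases converge, and then rescale $\varepsilon$. ∎

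## G Proof of Theorem 7

Let $S$ be the sample, with indicators $\xi_i$. Fix $\zeta>0$ and $R\ge R_0=8/(\varepsilon^3\delta)$. Let $(r,K)$ attain $G(R)$, with best-fit subspace $X$. Put
$$\theta=\frac{p\,(G(R)+\zeta)}{\varepsilon R},\qquad A=W_S^\top W_S/\theta,$$
and let $\hat r$ count the eigenvalues of $A$ above one.

**Rank.** Set $w_i=1$ on $K$, and $w_i=\min\{1,\operatorname{dist}(x_i,X)^2/\theta\}$ elsewhere. Let $Y=r+\sum_i\xi_iw_i$. Adjoin to $X$ the sampled rows with $w_i=1$. Eckart–Young then gives $\sum_l\min\{1,\lambda_l(A)\}\le Y$. Consequently
$$\hat r\le Y,\qquad D(A)\le Y,\qquad\operatorname{Var}Y\le\mathbb EY\le(1+\varepsilon)R .$$

**Rows.** For a set $B$ of rows, let $H^B=W_B(W_B^\top W_B+\theta I)^{-1}W_B^\top$, so $0\preceq H^B\prec I$. Define
$$g_i=H_{ii}^{S\cup\{i\}},\qquad Z=\sum_ig_i,\qquad\Delta=\sum_i(\xi_i-p)g_i=D(A)-pZ .$$
The score $g_i$ does not depend on $\xi_i$. Hence
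$$\mathbb E[(\xi_i-p)^2g_i^2]\le\mathbb E[\xi_ig_i^2].$$

For $i\ne j$ write $H=H^{S\cup\{i,j\}}$. By Sherman–Morrison, changing $\xi_j$ from zero to one changes $g_i$ by $-H_{ij}^2/(1-H_{jj})$. Conditioning on the other indicators gives
$$\mathbb E[(\xi_i-p)(\xi_j-p)g_ig_j]=p^2(1-p)^2\,\mathbb E\frac{H_{ij}^4}{(1-H_{ii})(1-H_{jj})}\le\mathbb E[\xi_i\xi_jH_{ij}^2].$$
The inequality uses $I-H\succeq0$. Summing over all $i$ and $j$,
$$\mathbb E\Delta^2\le\mathbb E\|H^S\|_F^2\le\mathbb E D(A)\le(1+\varepsilon)R .$$
By Chebyshev's inequality, except with probability $4/(\varepsilon^2R)$,
$$\hat r\le Y\le(1+2\varepsilon)R,\qquad pZ\le(1+3\varepsilon)R .$$
On this event $\hat k=\lceil Z\rceil$ satisfies $p\hat k\le(1+4\varepsilon)R$.

**Error.** For every row,
$$\operatorname{dist}(x_i,V_{\hat r})^2\le2x_i^\top(I+A)^{-1}x_i\le\frac{2\theta g_i}{1-g_i}.$$
The middle term equals the last for $i\notin S$, and equals $2\theta g_i$ for $i\in S$.

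The $g_i$ lie in $[0,1]$ and sum to at most $\hat k$. So storing the $\hat k$ farthest rows leaves surrogate error at most
$$\sum_i(1-g_i)\operatorname{dist}(x_i,V_{\hat r})^2\le2\theta Z\le\frac8\varepsilon\,(G(R)+\zeta).$$

**All budgets.** Apply this at $R=R_0(1+\varepsilon)^j$ for all $j\ge0$. The failure probabilities sum to at most $8/(\varepsilon^3R_0)=\delta$. Lemma 3 then applies with $\alpha=(1+\varepsilon)(1+4\varepsilon)\le1+9\varepsilon$.

This proves the theorem with $F(c)+\zeta$ in place of $F(c)$. The events on which that conclusion holds decrease as $\zeta\downarrow0$, so their intersection also has probability at least $1-\delta$. ∎

## H Proof of Proposition 8

A description of cost below $N$ has rank zero or stores every row. Any sweep is optimal among these, so assume $c\ge N$.

Let $g=(q+1)^{1/q}$ and $b_l=Ng^l$ for $l\ge0$. Let $(r_l,K_l)$ attain $F(b_l)$, with best-fit subspace $X_l$. Take $r_l=0$ if every row is stored, so that always $r_lN\le b_l$. For $0\le a<q$, choose basis $a$ so that its prefixes include
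$$X_a\subseteq X_a+X_{a+q}\subseteq X_a+X_{a+q}+X_{a+2q}\subseteq\cdots .$$

Take the least $l$ with $b_l\ge c$, so $b_l\le gc$. Use the prefix $X_l+X_{l-q}+\cdots$ with $|K_l|$ stored rows. Its surrogate error is at most $F(b_l)\le F(c)$. Each extra dimension costs at most $N$, so its cost is at most
$$b_l+b_{l-q}+\dots\le\frac{gc}{1-g^{-q}}=\beta_qc .\qquad∎$$
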